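# The Asymptotic Oracle Complexity of Convex Minimization with a Positive Definite Moreau–Yosida Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superlinear convergence theory of quasi-Newton bundle-type methods counts outer iterations. It assumes that the Moreau–Yosida regularization of the convex objective has a positive definite Hessian at the minimizer. We determine, up to absolute constants, the asymptotic cost of minimization under this assumption when every subgradient evaluation is counted. Let $m$ be the nullity of the Jacobian of the proximal mapping at the minimizer. One deterministic bundle method, with no prior information on the objective, reaches accuracy $\varepsilon$ in $(O(m)+o(1))\log(1/\varepsilon)$ oracle calls. The leading constant is independent of the dimension and the conditioning, while the $o(1)$ term depends on the objective. For $m\ge1$, every method, even a randomized one, needs $\Omega(m\log(1/\varepsilon))$ calls on some functions of this class. If $m$ is at most half the dimension, this remains true when zero is required to lie in the relative interior of an $m$-dimensional subdifferential. Thus superlinear convergence in oracle calls can be guaranteed on the class exactly when $m=0$.

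**Key words.** Moreau–Yosida regularization, bundle method, space decomposition, oracle complexity, superlinear convergence

**AMS subject classifications.** 65K05, 90C25, 90C60, 49J52

## 1. Introduction.

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and is known only through an oracle that returns $f(x)$ and one subgradient $g(x)$. Let $\bar x$ be a minimizer and $\bar f=f(\bar x)$. For a given method, $N(\varepsilon)$ is the number of oracle calls up to the first one at which $f(x)-\bar f\le\varepsilon$. Convergence is *superlinear in oracle calls* if $N(\varepsilon)=o(\log(1/\varepsilon))$. We write $\|\cdot\|$ for the Euclidean norm and $f^*$ for the conjugate of $f$. Arithmetic is exact and is not counted.

For a symmetric positive definite matrix $M$, the Moreau–Yosida regularization of $f$ is

$$F_M(x)=\min_z\Big\{f(z)+\tfrac12(z-x)^TM(z-x)\Big\}.$$

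The minimizing $z$ is the proximal point $p(x)$, and the gradient of $F_M$ is $G_M(x)=M(x-p(x))$.

Mifflin, Sun, and Qi [16] apply BFGS to $F_M$, using an inner bundle process to approximate $F_M$ and $G_M$. Their Theorem 5.12 gives Q-superlinear convergence of the outer iterates. It assumes that $F_M$ is strongly convex on a level set and that $G_M$ is differentiable at $\bar x$. These assumptions imply

**(A)** $G_M$ is differentiable at $\bar x$, and $\nabla G_M(\bar x)$ is positive definite.

The theorem also assumes that consecutive iterates $x,x'$ satisfy, for some constant $K$,

$$\|G_M(x)-G_M(x')-\nabla G_M(\bar x)(x-x')\|\le K\max\{\|x-\bar x\|,\|x'-\bar x\|\}\,\|x-x'\|.\tag{1.2}$$

In their conclusions the authors point out that the inner problems may become harder as the iteration proceeds. They suggest a space decomposition that would confine the cutting-plane work to a subspace. This leaves open what such hypotheses are worth when the inner work is counted.

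We show that the answer is governed by one integer,

$$m=\dim\ker\nabla p(\bar x).$$

It does not depend on $M$, and it counts the directions in which $f$ has infinite curvature at $\bar x$. Theorem 4.4 gives a single deterministic method such that, for every $f$ satisfying (A),

$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\le1000\,m.\tag{1.3}$$

The method is given neither $m$ nor any subspace or constant associated with $f$. By Alexandrov's theorem, a bound of this form holds for almost every coercive linear perturbation of an arbitrary convex function (Corollary 4.5).

Theorem 5.4 shows that the order $m$ is optimal. For $1\le m\le n$ there is a random function, satisfying (A) and satisfying (1.2) for all pairs near $\bar x$, on which every method almost surely has

$$\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\ge c\,m,\tag{1.4}$$

with an absolute constant $c>0$. One might expect this obstruction to disappear under the nondegeneracy condition of $\mathcal{VU}$-theory, in the form

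$$0\in\operatorname{ri}\partial f(\bar x),\qquad\dim\partial f(\bar x)=m.\tag{1.5}$$

For $m<n$ it does not: under (1.5) we obtain (1.4) with $\min\{m,n-m\}$ in place of $m$. Already in the plane, (A), (1.2), and (1.5) together do not allow any method to guarantee superlinear convergence in oracle calls.

Other superlinear results for outer or serious steps appear in [2, 5, 7, 8, 15]. Fast rates that count all evaluations are known under additional structure. Examples include sharp minima with known optimal value [4], max-type functions with a second-order oracle [13], smooth active manifolds [6], and piecewise smooth functions [14]. Under (A) alone, the best previous bound known to us is the general cutting-plane bound $O(n\log(1/\varepsilon))$ [18, 20].

Several of our tools come from earlier work. The second-order theory of $F_M$ is due to [12], and partial minimization over the nonsmooth directions is the idea of the $\mathcal U$-Lagrangian [11]. Cutting planes in a small known block of variables are combined with gradient steps in a large block in [9]. Cutting-plane certificates are studied in [17]. Hiding the digits of the minimizer at successive scales goes back to Nemirovski and Yudin [18], and the guessing argument for randomized methods follows [3]. The general bound (1.4) is an adaptation of those ideas. The main new ingredients are the transfer of localization sets between parallel slices (Lemma 4.2) and the construction that satisfies (1.5).

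Section 2 studies marginal functions, and section 3 states the algorithm. Section 4 counts its oracle calls. The lower bounds are proved in section 5, and section 6 lists what remains open.

## 2. Marginal functions.

We first express (A) through the conjugate of $f$.

**LEMMA 2.1.** *Let $h$ be a convex function on a Euclidean space with norm $|\cdot|$, and let $0\le\delta\le1/10$. If $|h(y)-\frac12|y|^2|\le\delta|y|^2$ for $|y|\le3R$, then $|h^*(e)-\frac12|e|^2|\le2\delta|e|^2$ for $|e|\le R$.*

*Proof.* Taking $y=e$ in the definition of $h^*(e)$ gives the lower estimate. The concave function $\langle e,y\rangle-h(y)$ vanishes at $0$ and is negative on the sphere $|y|=3R$. Its supremum is therefore attained inside the sphere, and is at most $|e|^2/(2-4\delta)\le(\frac12+2\delta)|e|^2$. ∎

After a linear change of variables, the lemma applies to any positive definite quadratic form. Let

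$$\varphi(y)=f^*(y)+\bar f-\bar x^Ty\ge0.$$

**LEMMA 2.2.** *If* (A) *holds, then*

$$\varphi(y)=\tfrac12y^TCy+o(\|y\|^2),\tag{2.1}$$

*where $C$ is positive semidefinite and $\dim\ker C=m$. Moreover,* (2.1) *implies that, for some $\mu>0$ and all $x$,*

$$f(x)-\bar f\ge\mu\min\{\|x-\bar x\|^2,\|x-\bar x\|\}.\tag{2.2}$$

*Proof.* Let $H=\nabla G_M(\bar x)$. The function $e\mapsto F_M(\bar x+e)-\bar f$ equals $\frac12e^THe+o(\|e\|^2)$, and its conjugate is $\varphi(y)+\frac12y^TM^{-1}y$. Lemma 2.1 gives (2.1) with $C=H^{-1}-M^{-1}$. Also $\nabla p(\bar x)=I-M^{-1}H=CH$, so the two nullities agree.

By (2.1), $\varphi(y)\le K\|y\|^2$ on some ball about $0$. Maximizing $y^T(x-\bar x)-K\|y\|^2$ over that ball gives (2.2). ∎

The upper bound will use only (2.1), with $m=\dim\ker C$.

Take an orthogonal decomposition $\mathbb R^n=W\oplus V$ and write $x=(u,v)$. For a cube $B\subset V$, define the marginal function

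$$L(u)=\min_{v\in B}f(u,v).$$

Let $Q$ be a symmetric positive definite operator on $W$, and put $|u|=(u^TQ^{-1}u)^{1/2}$. We will need $L$ to have a minimizer $\bar u$, with value $\bar L$, such that

$$\Big|L(u)-\bar L-\tfrac12|u-\bar u|^2\Big|\le\delta|u-\bar u|^2\qquad\text{whenever }|u-\bar u|\le3r_0.\tag{2.3}$$

The next lemma shows that $V$ need not be the exact kernel of $C$. An approximation chosen in advance serves at all smaller scales.

**LEMMA 2.3.** *Assume* (2.1), *and fix $d\ge m$. Let $C_i\to C$ be symmetric matrices and let $\eta_i\downarrow0$. Let $V_i$ be spanned by orthonormal eigenvectors for the $d$ smallest eigenvalues of $C_i$, and let $Q_i$ be the restriction of $C_i$ to $W_i=V_i^\perp$. Let $B_i\subset V_i$ be a cube containing the ball of radius $1/2$ about the projection of $\bar x$.*

*For large $i$, the eigenvalues of $Q_i$ lie in a fixed compact subinterval of $(0,\infty)$, and* (2.3) *holds with $r_0=\eta_i$ and $\delta=\delta_i\to0$. Here $\bar u$ is the projection of $\bar x$ on $W_i$, and $\bar L=\bar f$.*

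*Proof.* The eigenvalues of $Q_i$ converge to the $n-d$ largest eigenvalues of $C$, which are positive. Hence $\varphi(y)=\frac12(1+o(1))\,y^TQ_iy$, uniformly over $y\in W_i$ with $\|y\|=O(\eta_i)$.

The function $e\mapsto\min_{v\in V_i}f(\bar u+e,v)-\bar f$ is finite and convex on $W_i$, and its conjugate is the restriction of $\varphi$ to $W_i$. Lemma 2.1 therefore gives (2.3) for the marginal taken over all of $V_i$. The minimizing points have values $\bar f+O(\eta_i^2)$, so by (2.2) they lie within $O(\eta_i)$ of $\bar x$. The constraint $v\in B_i$ thus has no effect. ∎

**LEMMA 2.4.** *Assume* (2.3). *Let $|u-\bar u|\le r\le r_0$, and suppose that $g\in W$ and $\tau\ge0$ satisfy*

$$L(u')\ge L(u)-\tau+g^T(u'-u)\qquad\text{for all }u'\in W.$$

*Then, for $0<t\le r$,*

$$|u-Qg-\bar u|\le\frac t2+\frac{5\delta r^2+\tau}{t}.$$

*Proof.* Put $e=u-\bar u$, and take $u'=u+z$ with $|z|=t$. Applying (2.3) at $u$ and $u'$ gives

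$$(Qg-e)^TQ^{-1}z\le\tfrac12t^2+5\delta r^2+\tau.$$

Now maximize over $z$. ∎

## 3. The algorithm.

For a convex body $P$ of dimension $d\ge1$, let $E(P)$ be the volume of its largest inscribed ellipsoid. We call the center of this ellipsoid the *center* of $P$. The quantity $E$ is monotone under inclusion, invariant under translation, and homogeneous of degree $d$.

We use the following theorem [10, 20]: if $P'$ is the part of $P$ on one side of a hyperplane through its center, then

$$E(P')\le0.845\,E(P).\tag{3.1}$$

The procedure below uses cutting planes in $V$ and Newton-type steps in $W$. Its model $\check f\le f$ is the maximum of all linearizations obtained in the current run. These are affine functions on all of $\mathbb R^n$, so they remain valid when $u$ changes. Put

$$\check L(u)=\min_{v\in B}\check f(u,v)\le L(u).$$

The number $\hat L$ serves as an upper estimate for $L$ at the current $u$.

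**Slice procedure.** The data are $V$, of dimension $d\ge1$, together with $B$, $Q$, $u_0$, and $r_0$. Put $r_j=2^{-j}r_0$ and $\tau_j=r_j^2/20$.

*Step 0 (initialization).* Call the oracle at $(u_0,v)$, where $v$ is the center of $B$. Set $\hat L:=f(u_0,v)$ and $j:=0$.

*Step 1 (cutting planes).* While $\check L(u_j)<\hat L-\tau_j$, let $v$ be the center of

$$P=\{v\in B:\check f(u_j,v)\le\hat L\},$$

call the oracle at $(u_j,v)$, add the linearization to $\check f$, and set $\hat L:=\min\{\hat L,f(u_j,v)\}$.

*Step 2 (change of slice).* Choose $g_j\in\partial\check L(u_j)$. Set $u_{j+1}:=u_j-Qg_j$, $\hat L:=\hat L+r_{j+1}^2$, and $j:=j+1$. Go to Step 1.

We call the execution of Step 1 with index $j$ *stage $j$*. The test in Step 1 ensures that $P$ has interior in $V$. The value $\check L(u_j)$ and the aggregate subgradient $g_j$ come from a linear program. The best value $f_{\rm best}$ found in the run never exceeds $\hat L$. When $W=\{0\}$, the procedure is a version of the method of inscribed ellipsoids.

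The full algorithm estimates $C$ at a coarse scale and then tries increasing values of $d$.

**Decomposition bundle algorithm.** For $i=1,2,\dots$, put $J=2^i$ and $\eta=2^{-i}$, and perform the following *epoch*.

*Step A (localization).* Perform $i$ further steps of the subgradient method $z_{t+1}=z_t-g(z_t)/(t\|g(z_t)\|)$, started from an arbitrary $z_1$. Stop if a zero subgradient occurs. Let $z$ be the best point of this sequence so far.

*Step B (calibration).* For $y=0$ and for $y=\pm\eta(e_a+e_b)$, $1\le a\le b\le n$, apply stages $0,\dots,2i$ of the slice procedure to $f(x)-y^Tx$. Use $V=\mathbb R^n$, $B=z+[-1,1]^n$, and $r_0=1$. Let $\nu(y)$ be the best value found, and let $\hat x$ be the best point for $y=0$. Define the symmetric matrix $C_i$ by

$$y^TC_iy=2\nu(0)-\nu(y)-\nu(-y),\qquad y=\eta(e_a+e_b).$$

Let $\Omega$ be the cube with center $\hat x$, half-width $1$, and edges along an orthonormal eigenbasis of $C_i$.

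*Step C (trial runs).* Let $d$ run through $0$, the powers of two below $n$, and $n$, in increasing order. Define $V$, $W$, and $Q$ from $C_i$ as in Lemma 2.3. Skip this $d$ if $Q$ is not positive definite.

- If $d=0$, start at $\hat x$ and perform at most $J$ steps $x:=x-C_i\,g(x)$.
- If $d\ge1$, run stages $0,\dots,J$ of the slice procedure, allowing at most $40dJ$ calls. Take $B$ to be the projection of $\Omega$ on $V$, $u_0$ the projection of $\hat x$ on $W$, and $r_0=\eta$.

After each call in Step C, use the model and best value of the current run to test whether

$$f_{\rm best}\le\min_\Omega\check f+2^{-J}.\tag{3.2}$$

The epoch ends as soon as (3.2) holds, or when the values of $d$ are exhausted.

## 4. The number of oracle calls.

In Lemmas 4.1 and 4.2 and Theorem 4.3, we consider a run of the slice procedure for which

$$\text{(2.3) holds with }\delta\le1/100,\qquad|u_0-\bar u|\le r_0.\tag{4.1}$$

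**LEMMA 4.1.** *Throughout stage $j$ we have $|u_j-\bar u|\le r_j$ and $\hat L\ge L(u_j)$. At its end, $f_{\rm best}\le\bar L+r_j^2$.*

*Proof.* The first two assertions hold for $j=0$, and Step 1 preserves them. At the end of stage $j$,

$$L(u)\ge\check L(u)\ge\hat L-\tau_j+g_j^T(u-u_j)\qquad\text{for all }u.\tag{4.2}$$

Lemma 2.4 with $t=r_j/2$ gives $|u_{j+1}-\bar u|\le0.45\,r_j\le r_{j+1}$. Consequently

$$L(u_{j+1})\le\bar L+0.51\,r_{j+1}^2\le\hat L+r_{j+1}^2,$$

which completes the induction. Finally, (4.2) gives $f_{\rm best}\le\hat L\le L(u_j)+\tau_j\le\bar L+r_j^2$. ∎

Solving each slice problem from scratch would cost order $d\log(1/\tau_j)$ calls in stage $j$. The next lemma shows that the old cuts remove this cost. Let

$$S=\{v\in B:\check f(u_j,v)\le\hat L+\tau_j\}.$$

Write $S_j^-$ and $S_j^+$ for this set at the beginning and end of stage $j$, and let $q_j$ be the number of calls in that stage. Choose $\Lambda\ge r_0^2$ that bounds the oscillation of $f(u,\cdot)$ on $B$ for all $|u-\bar u|\le r_0$.

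**LEMMA 4.2.** *Every stage is finite, and*

$$E(S_j^+)\ge(\tau_j/\Lambda)^dE(B),\tag{4.3}$$

$$E(S_j^+)\le2^d\,(0.845)^{q_j-1}E(S_j^-),\tag{4.4}$$

$$E(S_{j+1}^-)\le70^d\,E(S_j^+).\tag{4.5}$$

*Proof.* Let $h$ be a continuous convex function on $B$ with $\min h\le a$. A homothety centered at a minimizer of $h$ shows that

$$E(\{h\le a+t\})\le(t/s)^dE(\{h\le a+s\})\qquad(0<s\le t).\tag{4.6}$$

At all times in stage $j$, the set $S$ contains $\{v\in B:f(u_j,v)\le L(u_j)+\tau_j\}$. Hence (4.6) gives the lower bound in (4.3) throughout the stage.

Whenever a call is about to be made, $\check L(u_j)<\hat L-\tau_j$. By (4.6), we then have $E(S)\le2^dE(P)$. After a call at $(u_j,v)$ we have $\hat L\le f(u_j,v)$, so the new set $P$ lies in

$$\{v':g(u_j,v)^T(v'-v)\le0\}.$$

If the $V$-component of this subgradient is zero, the stage ends. Otherwise (3.1) applies. Since $E(P)$ is bounded below while the stage continues, the stage is finite.

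Initially $P\subset S_j^-$, and $S$ only shrinks during the stage. Using $E(S)\le2^dE(P)$ just before the last call proves (4.4). If $q_j=0$, then (4.4) is trivial.

For (4.5), let $\check f$ and $\hat L$ have their values at the end of stage $j$. Reflect the new slice through the old one by putting $\tilde u=2u_j-u_{j+1}$. Then $|\tilde u-\bar u|\le2.5\,r_j$. By (2.3), some $\tilde v\in B$ satisfies

$$\check f(\tilde u,\tilde v)\le f(\tilde u,\tilde v)=L(\tilde u)\le\hat L+3.2\,r_j^2.$$

Every $v\in S_{j+1}^-$ satisfies

$$\check f(u_{j+1},v)\le\hat L+r_{j+1}^2+\tau_{j+1}\le\hat L+0.3\,r_j^2.$$

Convexity of $\check f$ in both variables gives

$$\tfrac12(S_{j+1}^-+\tilde v)\subset\{v\in B:\check f(u_j,v)\le\hat L+35\tau_j\}.$$

Since $\check L(u_j)\le\hat L$, inequality (4.6) bounds $E$ of the right-hand side by $35^dE(S_j^+)$. This proves (4.5). ∎

**THEOREM 4.3.** *Under* (4.1), *the slice procedure completes stages $0,\dots,J$, and attains $f_{\rm best}\le\bar L+4^{-J}r_0^2$, with at most*

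$$2+39\,dJ+6d\log(40\Lambda/r_0^2)$$

*oracle calls.*

*Proof.* Multiply (4.4) and (4.5) over the stages. Using $S_0^-\subset B$ and (4.3), we obtain

$$\Big(\frac{4^{-J}r_0^2}{20\Lambda}\Big)^d\le2^d\,140^{dJ}\,(0.845)^{\sum_{j\le J}(q_j-1)}.$$

Since $\log(1/0.845)>0.168$ and $\log560<6.33$,

$$\sum_{j\le J}q_j\le J+1+38\,dJ+6d\log(40\Lambda/r_0^2).$$

Add the call in Step 0 and apply Lemma 4.1. ∎

**THEOREM 4.4.** *For every convex $f:\mathbb R^n\to\mathbb R$ with a minimizer and every subgradient oracle, the decomposition bundle algorithm either stops at a minimizer or produces best values converging to $\bar f$. If* (2.1) *holds, in particular if* (A) *holds, then* (1.3) *holds.*

*Proof.* Every epoch is finite. Indeed, (4.1) is trivial in Step B, and the runs in Step C are limited explicitly. The first assertion therefore follows from the convergence of the subgradient method in Step A [19].

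Assume (2.1), and suppose that the algorithm does not stop. The implied constants below may depend on $f$ and $n$, but not on $i$.

By (2.2), the points $z$ in Step A converge to $\bar x$. Also by (2.2), for large $i$ the cube in Step B contains the unconstrained minimizers of all the tilted problems. Theorem 4.3 shows that Step B uses $O(i)$ calls and gives $\nu(y)=-f^*(y)+O(\eta^3)$. Thus

$$2\nu(0)-\nu(y)-\nu(-y)=\varphi(y)+\varphi(-y)+O(\eta^3)=y^TCy+o(\eta^2).$$

It follows that $C_i\to C$. Moreover, $\|\hat x-\bar x\|=O(\eta^{3/2})$ by (2.2).

For large $i$ we have $\bar x\in\Omega$. Hence (3.2), in any trial run, certifies that $f_{\rm best}-\bar f\le2^{-J}$. By Lemma 2.3, every trial with $d\ge m$ satisfies (4.1), with $\delta=\delta_i\to0$ and $\Lambda=O(1)$.

*Case 1: $m\ge1$.* Let $d$ be the first trial value with $d\ge m$. By Theorem 4.3, its run needs at most $39dJ+O(i)\le40dJ$ calls. Lemma 4.1 gives $\|g_J\|=O(r_J)$. By (4.2), at the end of stage $J$,

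$$\min_\Omega\check f\ge f_{\rm best}-O(r_J)=f_{\rm best}-O(\eta2^{-J}).$$

So (3.2) holds for large $i$, and the epoch ends no later than this run. The trial values up to $d$ sum to less than $4m$. The epoch therefore uses at most $(161m+o(1))J$ calls.

*Case 2: $m=0$.* In the trial with $d=0$ we have $L=f$. Apply Lemma 2.4 with $\tau=0$ and $t=\sqrt{10\delta_i}\,r$. After $j$ steps, both the distance to $\bar x$ and the norm of the subgradient are $O((10\delta_i)^{j/2})$. Since $\delta_i\to0$, the last linearization gives (3.2) after $o(J)$ steps.

In either case, all sufficiently late epochs reach accuracy $2^{-2^i}$ with at most $(161m+o(1))2^i$ calls. The first $i$ with $2^{-2^i}\le\varepsilon$ satisfies $2^i<2\log_2(1/\varepsilon)$. Summing over the epochs gives

$$N(\varepsilon)\le(644m+o(1))\log_2(1/\varepsilon),$$

which implies (1.3). ∎

**COROLLARY 4.5.** *Let $f:\mathbb R^n\to\mathbb R$ be any convex function. For almost every $y$ such that $f(x)-y^Tx$ is coercive, the algorithm applied to this function satisfies* (1.3) *with $m=\dim\ker\nabla^2f^*(y)$.*

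*Proof.* These vectors $y$ form the interior of the domain of $f^*$. By Alexandrov's theorem [1], $f^*$ has a second-order expansion at almost every point of that set. The expansion is (2.1) for the tilted function. ∎

## 5. A matching lower bound.

We construct functions of one or two variables through their conjugates. Each oracle answer will depend on only finitely many digits of the minimizer. We then combine these functions so that a call is essentially spent on only one of them.

Fix an even $C^\infty$ function $\omega$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,1/2]$, and vanishes on $[1,\infty)$. For $0<\rho\le1/4$ and a sequence of signs $\sigma=(\sigma_1,\sigma_2,\dots)$, put

$$T_\sigma(\theta)=\sum_{i\ge1}\sigma_i\rho^i\,\omega(\theta/\rho^i),\qquad\xi_\sigma=T_\sigma(0),\qquad R_\sigma=T_\sigma-\xi_\sigma.$$

The value $T_\sigma(\theta)$ involves only those $\sigma_i$ with $\rho^i>|\theta|$. The value $R_\sigma(\theta)$ involves only those with $\rho^i<2|\theta|$. Near any $\theta\ne0$, at most one term is nonconstant. Hence

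$$|\theta^jR_\sigma^{(j)}(\theta)|\le K_0|\theta|\qquad(j=0,1,2;\ \theta\neq0),\tag{5.1}$$

where $K_0$ depends only on $\omega$.

For $l\ge0$, let $\pi_l(s)=\omega(s/\rho^l)-\omega(s/\rho^{l+1})$. This function is nonnegative and vanishes unless $\rho^{l+1}/2<|s|<\rho^l$. For $0<|s|\le1/2$, the numbers $\pi_l(s)$ sum to one, and at most two consecutive ones are nonzero. The quantities $|s^j\pi_l^{(j)}(s)|$, $j\le2$, are bounded independently of $l$ and $\rho$.

Given sign sequences $\sigma,\sigma^0,\sigma^1,\dots$ and constants $A,a>0$, define two types of function:

$$\psi(s)=A|s|^3+sT_\sigma(s^2),\qquad |s|\le\tfrac12,\tag{I}$$

$$\psi(s,t)=\tfrac12s^2+As^2t^2+sT_\sigma(st^2)+s^2t\sum_{l\ge0}\pi_l(s)T_{\sigma^l}(t),\qquad|s|\le\tfrac12,\ |t|\le a.\tag{II}$$

Let $Y$ denote the indicated domain, and write $\xi=\xi_\sigma$. The corresponding *block* is the finite convex function

$$b(x)=\max_{y\in Y}\{x^Ty-\psi(y)\}.$$

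We write $x^{(1)}$ for the first coordinate of its argument.

**LEMMA 5.1.** *There is an absolute constant $A$ such that, with $a=1/(4A)$ and $\rho=1/(12A)$, the following hold for all choices of signs.*

(i) *The function $\psi$ is convex and has a Lipschitz gradient on $Y$. Its Hessian is positive definite wherever no coordinate vanishes. Also $\psi(0)=0$, and $\nabla\psi(0)$ is $\xi$ in type I and $(\xi,0)$ in type II.*

(ii) *In type I, $\psi''\le7A|s|$. In type II, $\psi_{ss}\le2$, $\psi_{tt}\le3As^2$, and $\nabla^2\psi=\operatorname{diag}(1,0)+O(|s|+|t|)$ off the axes. In type II, $\psi(s,t)-\xi s$ vanishes exactly when $s=0$.*

(iii) *For an absolute constant $c_0>0$, we have $b(x)\ge c_0\min\{1,|x^{(1)}-\xi|^2\}$.*

*Proof.* In type II, write

$$\psi=\xi s+\tfrac12s^2+As^2t^2+t\chi(s)+D(s,t),\qquad\chi(s)=s^2\sum_l\pi_l(s)\xi_{\sigma^l}.$$

By (5.1) and the bounds on $\pi_l$, off the axes we have

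$$\chi^{(j)}(s)=O(|s|^{2-j}),\qquad\partial_s^i\partial_t^jD=O(|s|^{2-i}|t|^{2-j})\qquad(i+j\le2).$$

The constants are independent of $A$, $\rho$, and the signs. Thus the first derivatives extend continuously to the axes, and the second derivatives are bounded. More precisely, for an absolute constant $K_1\ge1$,

$$|\psi_{ss}-1-2At^2|\le K_1|t|,\qquad|\psi_{st}-4Ast|\le K_1|s|,\qquad|\psi_{tt}-2As^2|\le K_1s^2.$$

In type I, (5.1) similarly gives $|\psi''-6A|s||\le K_1|s|$, after enlarging $K_1$ if necessary.

Take $A=3(K_1+1)^2$. In type II we then have

$$\tfrac12\le\psi_{ss}\le2,\qquad As^2\le\psi_{tt}\le3As^2,\qquad|\psi_{st}|\le(K_1+1)|s|.$$

The Hessian is therefore positive definite off the axes. Together with $\psi(0,t)=0$ and $\psi_s(0,t)=\xi$, these estimates give (i) and (ii).

For (iii), restrict the maximum defining $b$ to $t=0$ in type II. In both types, the resulting function of $s$ satisfies $\psi\le\xi s+As^2$. ∎

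A type II block has a simple marginal. For $u$ near $\xi$, the minimum of $b(u,\cdot)$ is exactly $\frac12(u-\xi)^2$, attained at $v=\chi(u-\xi)$. The difficulty is that the curve $\chi$ uses a fresh sign sequence at each distance from the minimizer.

Assign *level* $i$ to the sign $\sigma_i$ and level $l+2j$ to the sign $\sigma^l_j$. Suppose that the signs of level at most $\ell\ge0$ have been disclosed. Let $b^\ell(x)$ be the largest value of $b(x)$ over all choices of the remaining signs. By compactness, this maximum is attained by some choice of signs and some $y^\circ\in Y$.

**LEMMA 5.2.** *No coordinate of $y^\circ$ is zero. The value $\psi(y^\circ)$ involves at most ten undisclosed signs, all of level at most $\ell+6$. Moreover,*

$$b^\ell(x)\ge c_0\,\rho^{2(\ell+1)}.\tag{5.2}$$

*Proof.* Reversing $\sigma_{\ell+1}$ changes $\xi$ by $2\rho^{\ell+1}$. Thus (5.2) follows from Lemma 5.1(iii).

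For the other assertions we use an exchange argument. Let $\zeta$ be the value of an undisclosed sign in the maximizing choice, and let $\zeta\theta(y)$ be its term in $\psi$. Suppose that $y'\in Y$ differs from $y^\circ$ in one coordinate, and that this coordinate of $y^\circ$ is interior to its range. Suppose also that the second derivative of $\psi$ along the segment is at most $\Gamma$.

Moving from $y^\circ$ to $y'$ lowers $x^Ty-\psi(y)$ by at most $\frac12\Gamma\|y'-y^\circ\|^2$, since the first-order term vanishes. Reversing the sign then adds $2\zeta\theta(y')$. Maximality therefore requires

$$2\zeta\theta(y')\le\tfrac12\Gamma\|y'-y^\circ\|^2.\tag{5.3}$$

*Type I.* Write $y^\circ=s^\circ$, and suppose that $|s^\circ|^2\le\rho^{\ell+2}$. Use $\zeta=\sigma_{\ell+1}$ and $s'=\zeta\rho^{(\ell+2)/2}$. The left side of (5.3) is $24A|s'|^3$, and the right side is at most $14A|s'|^3$. This is a contradiction. Hence $|s^\circ|^2>\rho^{\ell+2}$, and $\sigma_{\ell+1}$ is the only undisclosed sign that can be involved.

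*Type II.* Write $y^\circ=(s^\circ,t^\circ)$. Suppose first that $|s^\circ|\le\rho^{\ell+2}$. Use $\zeta=\sigma_{\ell+1}$ and move $s$ to $\zeta\rho^{\ell+1}/4$. The left side of (5.3) is $\rho^{2\ell+2}/2$, and the right side is at most $\rho^{2\ell+2}/4$. Hence $|s^\circ|>\rho^{\ell+2}$.

Choose $l$ with $\pi_l(s^\circ)\ge1/2$. Then $l\le\ell+1$ and $|s^\circ|>\rho^{l+2}$. Let $j\ge1$ be the least index with $l+2j>\ell$, so that $l+2j\le\ell+3$.

Suppose that $|t^\circ|\le\rho^{j+1}$. Use $\zeta=\sigma^l_j$ and move $t$ to $\zeta\rho^{j+1}$. The left side of (5.3) is at least $(s^\circ)^2\rho^{2j+1}$. The right side is at most $6A(s^\circ)^2\rho^{2j+2}$, which is half as large. Hence $|t^\circ|>\rho^{j+1}$.

It follows that

$$|s^\circ|(t^\circ)^2>\rho^{l+2j+4}\ge\rho^{\ell+7}.$$

So only the signs $\sigma_i$ with $i\le\ell+6$ are involved. A sign $\sigma^{l'}_{j'}$ is involved only if $\pi_{l'}(s^\circ)\ne0$ and $j'\le j$. There are at most two such indices $l'$, both at most $l+1$. These signs have level at most $\ell+4$, and at most four of them are undisclosed. ∎

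Now take $k$ blocks $b_1,\dots,b_k$ of the same type, with $2k-1\le m$. For type II, also require $k\le n-m$. Define

$$f(x_1,\dots,x_k,w,u,v)=\max_{1\le i\le k}\{b_i(x_i)+w_i\}+\tfrac12\|u\|^2+\|v\|_1.\tag{5.4}$$

Here $w$ ranges over the subspace $\sum_iw_i=0$ of $\mathbb R^k$, and $v\in\mathbb R^{m-2k+1}$. The dimension of $u$ is $n-m$ for type I and $n-m-k$ for type II. In either case $f$ is a finite convex function of $n$ variables.

**LEMMA 5.3.** *The function* (5.4) *has a unique minimizer $\bar x$, with $\bar f=0$. For every $M$, it satisfies* (A) *with $\dim\ker\nabla p(\bar x)=m$, and it satisfies* (1.2) *for all pairs near $\bar x$. With type II blocks it also satisfies* (1.5).

*Proof.* Let $y=(y_1,\dots,y_k,z,y_u,y_v)$ be the dual variable, where $\sum_iz_i=0$. Near the origin,

$$f^*(y)=\sum_{i=1}^k\lambda_i\,\psi_i(y_i/\lambda_i)+\tfrac12\|y_u\|^2,\qquad\lambda_i=\frac1k+z_i.$$

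Thus $f^*(0)=0$, and $f^*$ is differentiable at $0$. This gives the first assertion.

By Lemma 5.1, $f^*$ has a Lipschitz gradient near $0$, and its Hessian is $C+O(\|y\|)$ almost everywhere. The matrix $C$ is diagonal. Its positive entries correspond to $y_u$ and, in type II, to the first coordinates of the $y_i$. Hence $\dim\ker C=m$, and near $0$

$$\nabla f^*(y)-\nabla f^*(y')=C(y-y')+O\big(\max\{\|y\|,\|y'\|\}\,\|y-y'\|\big).$$

For $x$ near $\bar x$, the vector $y=G_M(x)$ satisfies $x=M^{-1}y+\nabla f^*(y)$. Since $G_M$ is Lipschitz and vanishes at $\bar x$, we obtain (1.2) with $\nabla G_M(\bar x)=(M^{-1}+C)^{-1}$. This proves (A), and Lemma 2.2 identifies the nullity of $\nabla p(\bar x)$.

Finally, $\partial f(\bar x)$ is the zero set of $\varphi$. In type II, Lemma 5.1(ii) shows that this convex set coincides with $\ker C$ near the origin. This gives (1.5). ∎

For (5.4), use the following oracle. It selects the smallest index attaining the maximum and returns the subgradient of that piece, using least-norm subgradients of $b_i$ and $\|\cdot\|_1$.

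**THEOREM 5.4.** *There is an absolute constant $c>0$ with the following property. Let $1\le m\le n$.*

(i) *There is a random convex function on $\mathbb R^n$, with a subgradient oracle, on which every deterministic or randomized method almost surely satisfies* (1.4). *Every realization satisfies* (A) *with $\dim\ker\nabla p(\bar x)=m$, and satisfies* (1.2) *for all pairs near $\bar x$.*

(ii) *If $m<n$, the same holds with $c\min\{m,n-m\}$ in place of $cm$, and with every realization also satisfying* (1.5).

*Proof.* For (i), use $k=\lceil m/2\rceil$ blocks of type I. For (ii), use $k=\min\{\lceil m/2\rceil,n-m\}$ blocks of type II. Choose all signs independently and uniformly. In view of Lemma 5.3, it remains to bound the progress of a method. We condition on its internal randomness, so we may assume that it is deterministic.

We simulate the oracle while keeping a disclosure level $\ell_i$, initially zero, for each block. Given a query, repeat the following *round* until it succeeds.

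1. Select the smallest $i$ maximizing $b_i^{\ell_i}(x_i)+w_i$.
2. Choose, by a fixed rule, signs and a point $y^\circ$ attaining $b_i^{\ell_i}(x_i)$.
3. Disclose all signs of block $i$ up to level $\ell_i+6$, and increase $\ell_i$ by $6$.
4. Declare success if the newly disclosed signs involved in $\psi_i(y^\circ)$ agree with those chosen in item 2.

Consider a successful round. The true value $b_i(x_i)$ is at least $x_i^Ty^\circ-\psi_i(y^\circ)$, which was the largest possible value at the start of the round. It therefore equals that value. Thus $i$ is the smallest index attaining the maximum in (5.4).

By Lemmas 5.1 and 5.2, $\psi_i$ is strictly convex near $y^\circ$. Hence $y^\circ$ is the unique maximizer defining $b_i(x_i)$, and it is the unique subgradient of $b_i$ there. The oracle's answer is thus determined by the disclosed signs.

All decisions in the simulation depend only on disclosed signs. The other signs consequently remain independent and uniform. By Lemma 5.2, each round succeeds with conditional probability at least $2^{-10}$. Let $\mathcal R_\nu$ be the number of rounds used for the first $\nu$ calls. The strong law for bounded martingale differences gives, almost surely,

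$$\limsup_{\nu\to\infty}\mathcal R_\nu/\nu\le2^{10}.$$

Let $f_\nu$ be the value returned at call $\nu$, and consider the levels at the start of its successful round. Using $\sum_iw_i=0$, inequality (5.2), and $\sum_i\ell_i\le6\mathcal R_\nu$, we obtain

$$f_\nu\ge\max_i\{b_i^{\ell_i}(x_i)+w_i\}\ge\frac1k\sum_ib_i^{\ell_i}(x_i)\ge\frac{c_0}{k}\,\rho^{\,2+12\mathcal R_\nu/k}.$$

Since $\bar f=0$, it follows that, almost surely,

$$\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{k}{12\cdot2^{10}\log(1/\rho)}.$$

Finally, $k\ge m/2$ in (i) and $k\ge\min\{m,n-m\}/2$ in (ii). ∎

*Remark 5.1.* On these examples, (A) and (1.2) make $F_M$ strongly convex in a neighborhood of $\bar x$ whose size does not depend on the signs. A starting point close to $\bar x$ can be specified from finitely many signs, and disclosing them in advance does not affect the proof. With such a start and sufficiently small inner tolerances, the hypotheses of [16, Theorem 5.12] hold. The outer iterates of that method then converge Q-superlinearly, while Theorem 5.4 forces the average number of oracle calls per outer iteration to tend to infinity. The growth of the inner work anticipated in [16] therefore cannot be avoided by a better implementation.

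## 6. Conclusions.

When the Moreau–Yosida regularization has a positive definite Hessian at the minimizer, the worst-case asymptotic cost of one further digit of accuracy is of order $m$ oracle calls. The other $n-m$ variables do not contribute to the leading term. This confirms the value of the space decomposition proposed in [16], and it shows that the remaining cutting-plane work is necessary. For $m\le n/2$, the nondegeneracy condition (1.5) does not change the order.

The results are asymptotic and concern oracle calls only. We have not optimized the constants or bounded the accuracy at which the asymptotic rate begins. Under (1.5) with $n/2<m<n$, our bounds leave a gap between $n-m$ and $m$. We have also not treated a singular Hessian $\nabla G_M(\bar x)$, which would correspond to the weakening of strong convexity suggested in [16].
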